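# Round–Query Tradeoffs for Sparse Submodular Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluation queries are needed to minimize, in $r$ parallel rounds, a submodular function on $n$ elements that has a minimizer of size at most $k$. For large $n$, $3\le k\le n^{1/10}$ and $r\le\min\{k,\ln n/\ln k\}$, we show that the answer is $n^{\Theta(k/r)}$. The lower bound holds for randomized algorithms and for functions with integer values between $-1$ and $n$. The upper bound is deterministic and finds an exact minimizer of a real-valued function. In particular, for $k\le\ln n/\ln\ln n$, the parallel depth achievable with polynomially many queries is $\Theta(k)$. For all $k\le n^{1/10}$ we obtain a depth lower bound of $\Omega(\min\{k,\sqrt{k\log n}\})$, which we do not match for larger $k$.

We also show that convexity alone cannot give such algorithms. For all constants $C\ge1$ and $\delta\in(0,1)$ there is a constant $k$ such that exactly minimizing a convex function with a $k$-sparse $0/1$ minimizer, using $n^C$ queries, takes $\Omega(n^{1-\delta}/\log n)$ rounds.

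## 1 Introduction

Submodular function minimization (SFM) generalizes minimum cut and matroid intersection, and has been known to be solvable in polynomial time since the work of Grötschel, Lovász and Schrijver [GLS81]. The input is an evaluation oracle for a function $f:2^V\to\mathbb R$, with $|V|=n$, such that
$$f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\quad\text{for all }S,T\subseteq V.$$
In *$k$-sparse SFM* we are promised that some minimizer has at most $k$ elements. An algorithm has *depth* $r$ if it submits its queries in $r$ rounds, each depending only on the answers from earlier rounds.

With polynomially many queries, exact SFM in general has depth $\widetilde\Theta(n)$ [J22, CGJS22]. Graur, Jiang and Sidford [GJS23] showed that sparsity reduces the depth greatly. Their algorithm finds an $\epsilon$-approximate minimizer in depth $\widetilde O(k^7\log(|f|/\epsilon))$, where $|f|=\max_S|f(S)|$ and $\widetilde O$ hides powers of $\log n$. They compare it with exhaustive search, which uses one round and about $n^k$ queries. They also ask whether the dependence of the depth on $|f|/\epsilon$ can be removed.

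The known lower bounds say little about the range between these two algorithms. Applied to $k$-sparse SFM, they become trivial once $2^{O(k)}$ queries are allowed. For $k\le\log n$, they do not exclude constant depth with polynomially many queries. This leads to our main question.

> *How many queries does $k$-sparse SFM require in $r$ rounds?*

### 1.1 Challenges and Additional Motivations

**Hiding a very small minimizer.** Padding a hard instance with irrelevant elements does not work, because singleton queries can expose the padding. When $k$ is constant, a random half of $V$ contains the whole minimizer with constant probability. A hard instance must make such queries uninformative.

**Depth independent of $n$ and of the values.** A matching algorithm cannot afford the $\log n$ factor of mirror descent, or a separate phase for each numerical scale. For $r\ll k$, it cannot even afford one round per element of the minimizer.

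**SFM versus convex minimization.** Sparse SFM was proposed in [GJS23] as a setting that might separate SFM from convex minimization. That paper observes that a hard convex problem can be rescaled to fit in a small $\ell_1$ ball. Rescaling does not make the minimizer sparse or integral, so a separation under the actual promise needs another argument.

### 1.2 Our Results

**Lower bound.** Our first result bounds the number of queries in terms of the number of rounds.

**Theorem 1.1 (Lower bound).** *Let $n$ be sufficiently large and $1\le r\le k\le n^{1/10}$. Consider submodular functions $f:2^V\to\{-1,0,\dots,n\}$ whose minimizer is unique and has size at most $k$. Any randomized $r$-round algorithm that minimizes each such function with probability at least $2/3$ makes, in the worst case, at least*
$$\frac1{6r}\left(\cosh\frac{\ln n}{40r}\right)^{k/2}$$
*queries. Consequently:*

1. *if also $r\le\ln n$, then $n^{\Omega(k/r)}$ queries are necessary;*
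2. *for every $C\ge1$, an algorithm with at most $n^C$ queries has depth $\Omega\big(\min\{k/C,\sqrt{k\log n/C}\}\big)$.*

The values are integers, so the theorem also applies to $\epsilon$-approximate minimization with $|f|/\epsilon\le2n$.

**Matching upper bound.** Our second result shows that the exponent in part 1 has the right order whenever $k^k=n^{O(k/r)}$.

**Theorem 1.2 (Upper bound).** *For all $k,r\ge1$, a deterministic algorithm finds an exact minimizer for $k$-sparse SFM in $r$ rounds with $k^{O(k)}n^{O(1+k/r)}$ queries. A randomized version succeeds with high probability, and its running time obeys the same bound.*

Running time counts oracle calls, comparisons and arithmetic operations. For the deterministic algorithm we bound only rounds and queries.

**Corollary 1.3 (Tight tradeoff).** *Let $n$ be sufficiently large, $3\le k\le n^{1/10}$ and $1\le r\le\min\{k,\ln n/\ln k\}$. The deterministic and randomized $r$-round query complexities of $k$-sparse SFM are both $n^{\Theta(k/r)}$. For $k\le\ln n/\ln\ln n$ this covers every $r\le k$, and the optimal depth with polynomially many queries is $\Theta(k)$.*

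For $k\le\ln n/\ln\ln n$, the depth in [GJS23] can therefore be lowered to $O(k)$, with no logarithmic factors, and no further. In this range our randomized algorithm with $r=k$ is strongly polynomial, which answers their question for these $k$. For $k\gg\log n$, Theorem 1.2 uses superpolynomially many queries, and we do not determine the optimal depth.

**Convex functions.** The same promise helps far less without submodularity. In the next theorem, a query at a point of $[0,1]^V$ returns the value and a subgradient chosen by the oracle.

**Theorem 1.4 (Convex lower bound).** *Fix $\delta\in(0,1)$. Let $n$ be sufficiently large, $k\ge1$ and $1\le r\le n^{1-\delta}/(64k\ln n)$. Consider convex functions on $[0,1]^V$ that are $1$-Lipschitz in $\ell_1$ and whose unique minimizer is the indicator of a $k$-element set. Any randomized $r$-round algorithm that minimizes each such function to additive error $(6n)^{-r-3}$ with probability at least $2/3$ makes at least $n^{\delta k/2}/6$ queries in the worst case.*

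For constant $k>2C/\delta$, exact minimization with $n^C$ queries thus takes $\Omega(n^{1-\delta}/\log n)$ rounds for convex functions. For submodular functions it takes constantly many rounds, once $C$ exceeds an absolute constant. This separation concerns exact minimization or very small error.

### 1.3 Related Work

**Lower bounds for parallel SFM.** Balkanski and Singer [BS20] proved the first superconstant depth lower bound. Chakrabarty, Chen and Khanna [CCK21] proved $\widetilde\Omega(n^{1/3})$ for linearly bounded integer values. Chakrabarty, Graur, Jiang and Sidford [CGJS22] proved $\Omega(n/\log n)$ for exponentially large values.

The consequence of [CCK21] recorded in [GJS23] is $\widetilde\Omega(k^{1/3})$. However, the minimizer in [CCK21] is only one part of a partition, so that instance already gives $\Omega(\sqrt{k/\log Q})$ against $Q$ queries when $n$ is large enough. The exponent $1/2$ in Theorem 1.1 is therefore due to them. What we add is the dependence on $n$, which gives the tight bound for small $k$.

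| Construction | Depth lower bound | Integer values |
|---|---|---|
| [CCK21] | $\Omega(\sqrt{k/\log n})$ | at most $n$ |
| [CGJS22] | $\Omega(k/\log n)$ | exponential in the depth |
| Theorem 1.1 | $\Omega(\min\{k,\sqrt{k\log n}\})$ | at most $n$ |

*Table 1: What each construction gives for $k$-sparse SFM with $\mathrm{poly}(n)$ queries and $k\le n^{1/10}$.*

**Algorithms.** Pseudo-polynomial algorithms for sparse SFM appear in [CLSW17, ALS20]. For integer values in $[-M,M]$, [CGJS23] gives a two-round algorithm with $O(n^{M+1})$ queries. It enlarges a set by its elements of nonpositive marginal value, and our closure operation extends this idea. See [EN26] for recent progress on sequential SFM, and [KK25] for round–query tradeoffs for graph cuts.

### 1.4 Paper Organization

Section 2 gives an overview, and Section 3 collects preliminaries. Sections 4, 5 and 6 prove Theorems 1.1, 1.2 and 1.4, respectively.

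## 2 Our Approach

### 2.1 Lower Bound for SFM

We use the function of [CCK21], which is built from two nested matroids on alternate levels of a hidden chain $V_0\supset\dots\supset V_r\supset R$. We change the sizes and capacities. The levels shrink geometrically, as in [BS20], but by a factor $n^{\Theta(1/r)}$. When $r$ is small, each capacity is a polynomially small fraction of its level, whereas in [CCK21] it is about half.

A query that is dense in the last known level exceeds its capacity, and this excess conceals all but one of the deeper levels. A query that is not dense contains half of $R$ with probability $n^{-\Omega(k/r)}$. This way of hiding a small set resembles that of Svitkina and Fleischer [SF11].

### 2.2 Matching Algorithm

Suppose first that the function has a single numerical scale. In one round we can enlarge any set $T$ to a *closure* of size $\mathrm{poly}(k)(|T|+1)$, using about $n^c$ queries. The closure contains the minimizer whenever $T$ misses at most $c$ of its elements.

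We apply this to many sparse samples $T$. Few elements lie in most of the closures. If the minimizer consists of such elements, we shrink the ground set, in the spirit of Clarkson's sampling method [C95].

Otherwise, some element of the minimizer is often outside the closure, but never when $T$ nearly covers the minimizer. This forces a large Fourier coefficient on more than $c$ elements of the minimizer. There are few large coefficients, so we guess one and merge its elements. Each of the two steps is needed $O(k/c)$ times.

To handle many scales, we search for minimizers of $f(S)+\tau|S|$ that contain a specified element. These sets play the role of the arc constraints in [GJS23]. The searches run concurrently, and we charge their rounds to growth in set size.

### 2.3 Lower Bound for Convex Functions

We take a maximum of linear functions on hidden blocks, following Nemirovski [N94], with geometrically decreasing scales as in [CGJS22]. A query of small support could avoid the early blocks. We penalize such queries with a wall, an idea from [BJL+19]. Our wall omits the linear pieces that overlap the minimizer heavily, so the sparse minimizer is not penalized.

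## 3 Preliminaries

### 3.1 Notation and Probability

We assume $n\ge2$ and write $[m]=\{1,\dots,m\}$, $x(S)=\sum_{v\in S}x_v$ and $[A,B]=\{S:A\subseteq S\subseteq B\}$. For a lower bound against randomized algorithms, it suffices to treat deterministic algorithms on a random instance.

We use Hoeffding's inequality for independent bounded variables, and also the following form for sampling without replacement [H63]. If $Y$ is a uniform $m$-subset of $X$ and $\delta=|S\cap X|/|X|$, then for $\gamma>0$ and $z\ge1$,
$$\mathbb P\big[|S\cap Y|\ge(\delta+\gamma)m\big]\le e^{-2\gamma^2m},\qquad \mathbb E\,z^{|S\cap Y|}\le(1+\delta(z-1))^m.\tag{1}$$

### 3.2 Submodular Functions

The minimizers of a submodular function on an interval $[A,B]$ are closed under intersection, so there is a unique minimal one. Let $R$ denote the minimal minimizer on $2^V$. In $k$-sparse SFM we have $|R|\le k$.

Put $F=f-\min f$ and $f_\tau(S)=f(S)+\tau|S|$. Since $F$ is nonnegative and submodular, $F(S\cup T)\le F(S)+F(T)$. We need the following standard monotonicity property (cf. [T78]).

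**Lemma 3.1.** *Let $0\le\tau'\le\tau$. Let $M$ be the minimal minimizer of $f_\tau$ on $[A,B]$, and let $Z$ be any minimizer of $f_{\tau'}$ on $[A',B']$. If $A\subseteq A'$ and $M\subseteq B'$, then $M\subseteq Z$.*

*Proof.* Since $Z\cup M\in[A',B']$, submodularity gives $f_{\tau'}(Z\cap M)\le f_{\tau'}(M)$. Hence $f_\tau(Z\cap M)\le f_\tau(M)$. As $Z\cap M\in[A,B]$, minimality gives $Z\cap M=M$. ∎

## 4 Lower Bound for $k$-sparse SFM

In this section we prove Theorem 1.1. We define the hard functions and then show that each round reveals at most one level of the hidden chain.

### 4.1 The Hard Functions

Let $\kappa\ge k/2$ be the largest odd integer that is at most $k$. Put
$$\beta=\frac{\ln n}{40r},\qquad z=e^{2\beta},$$
so that $z^{2r}=n^{1/10}$. Define sizes
$$n_{r+1}=\kappa,\qquad n_r=\lceil n^{3/4}\rceil,\qquad n_t=\lceil z^2n_{t+1}\rceil\quad(0\le t<r).$$
Then $n_0\le z^{2r}(n_r+r)\le n$.

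Let $\theta_t=\frac1{1+z^2}+t\gamma$, where $\gamma$ is chosen so that $\theta_{r+1}=\frac1{1+z}$. Define capacities
$$b_t=\lceil\theta_tn_t\rceil\quad(0\le t\le r),\qquad b_{r+1}=(\kappa-1)/2.$$
For large $n$ we have $\beta\ge1/r$, and so
$$\gamma=\frac{z(z-1)}{(r+1)(1+z)(1+z^2)}\ge\frac{\beta}{4rz^2}\ge\frac{n^{-3/10}}4.$$
Since $\kappa\le n^{1/10}$ and $\theta_0\ge n^{-1/10}/2$, it follows for large $n$ that
$$\theta_0n_r\ge\kappa,\qquad \gamma n_r\ge\kappa+1,\qquad \gamma^2n_r/2\ge\kappa\beta.\tag{2}$$

Fix $V_0\subseteq V$ of size $n_0$. For $t=0,\dots,r$, let $V_{t+1}$ be a uniform $n_{t+1}$-subset of $V_t$, and put $R=V_{r+1}$. The *excess* of $S$ at level $t$ is $e_t(S)=|S\cap V_t|-b_t$. For $\sigma\in\{0,1\}$, let
$$\nu_\sigma(S)=\max\Big(\{0,\ e_{r+1}(S)\}\cup\{e_t(S):0\le t\le r,\ t\equiv\sigma \bmod 2\}\Big).$$
The hard function is
$$f(S)=|S|-\nu_0(S)-\nu_1(S).$$

**Lemma 4.1.** *The function $f$ is submodular and integer valued. It satisfies $f(R)=-1$, and $0\le f(S)\le n$ for $S\ne R$.*

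*Proof.* Each $\nu_\sigma(S)$ is a maximum of terms $|S\cap A|-b(A)$, where $A$ ranges over a chain and $b(A)$ is its capacity. The chain includes $\emptyset$, with capacity $0$. Let $A$ and $B$ attain the maximum at $S$ and $T$. By symmetry assume $A\subseteq B$. Then
$$|S\cap A|+|T\cap B|\le|S\cap T\cap A|+|(S\cup T)\cap B|.$$
So $\nu_\sigma$ is supermodular, and $f$ is submodular. Integrality and $f\le n$ are immediate.

The value $f(S)$ is the minimum of
$$|S|-|S\cap A|-|S\cap B|+b(A)+b(B)$$
over a choice of one set from each chain. If $A=B=R$, this expression equals $|S\triangle R|-1$. If either set is empty, it is nonnegative.

In every other case the two sets are $V_s$ and $V_t$ with $s<t$, and the expression is at least $b_s+b_t-n_t$. For $t\le r$ we have $b_s+b_t\ge\theta_0(z^2+1)n_t=n_t$. For $t=r+1$ we have $b_s\ge\theta_0n_r\ge\kappa$ by (2). So the expression is again nonnegative. ∎

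### 4.2 Concealing the Deeper Levels

**Lemma 4.2.** *Let $0\le t\le r$. Condition on $V_0,\dots,V_t$ and fix $S\subseteq V$. Then*
$$\mathbb P\big[e_{t+1}(S)>\max\{0,e_t(S)\}\big]\le(\cosh\beta)^{-\kappa}.$$

*Proof.* Let $\delta=|S\cap V_t|/n_t$. First suppose $t<r$. By (1), the inequality $|S\cap V_{t+1}|\le(\delta+\gamma/2)n_{t+1}$ fails with probability at most
$$e^{-\gamma^2n_r/2}\le e^{-\kappa\beta}\le(\cosh\beta)^{-\kappa}.$$
When it holds, put $\xi=\delta-\theta_t-\gamma/2$. Then $e_{t+1}(S)\le\xi n_{t+1}$, while (2) gives
$$e_t(S)\ge(\delta-\theta_t)n_t-1\ge\xi n_t.$$
Thus $e_{t+1}(S)\le0$ if $\xi\le0$, and $e_{t+1}(S)\le e_t(S)$ if $\xi>0$.

Now suppose $t=r$. If $\delta\ge\theta_{r+1}$, then $e_r(S)\ge\gamma n_r-1\ge\kappa\ge e_{r+1}(S)$ always. Otherwise $\delta<1/(1+z)$. A positive excess $e_{r+1}(S)$ requires $|S\cap R|>\kappa/2$. By Markov's inequality and (1), this has probability at most
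$$z^{-\kappa/2}\left(1+\frac{z-1}{z+1}\right)^\kappa=\left(\frac{2\sqrt z}{1+z}\right)^\kappa=(\cosh\beta)^{-\kappa}.\qquad∎$$

### 4.3 Putting It All Together: Proof of Theorem 1.1

For $i\in[r]$, let $f^{(i)}$ be obtained from $f$ by deleting all terms $e_t$ with $t>i$ from both maxima. It depends only on $V_0,\dots,V_i$. Suppose that
$$e_{t+1}(S)\le\max\{0,e_t(S)\}\quad\text{for all }i-1\le t\le r.\tag{3}$$
Then $\max\{0,e_t(S)\}$ is nonincreasing for $t\ge i-1$. The indices $i-1$ and $i$ cover both parities, so $f(S)=f^{(i)}(S)$.

Take a deterministic $r$-round algorithm with at most $Q$ queries. Simulate it by answering round $i$ with $f^{(i)}$, stopping if it exceeds its budget. The simulated queries of round $i$ depend only on $V_0,\dots,V_{i-1}$. By Lemma 4.2, every query satisfies (3) for its round, except with total probability at most $Q(r+1)(\cosh\beta)^{-\kappa}$. Outside this event, the simulation equals the true execution.

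The simulated output depends only on $V_0,\dots,V_r$. It therefore equals $R$ with probability at most $\binom{n_r}{\kappa}^{-1}\le1/3$. Success probability $2/3$ requires
$$Q\ge\frac{(\cosh\beta)^\kappa}{3(r+1)}\ge\frac{(\cosh\beta)^{k/2}}{6r}.$$

For the two consequences, we use $\ln\cosh\beta\ge\frac14\min\{\beta,\beta^2\}$, which gives
$$\ln(6rQ)\ge\frac k8\min\{\beta,\beta^2\}.$$
If $r\le\ln n$, then $\beta\ge1/40$ and the right side is $\Omega((k/r)\ln n)$. Since $\ln(6r)=o(\ln n)$ and $k\ge r$, part 1 follows.

Part 2 is immediate for depth $r>k$. For $r\le k$ and $Q\le n^C$, the inequality gives $\min\{\beta,\beta^2\}\le16C(\ln n)/k$. Substituting the value of $\beta$ proves part 2. ∎

## 5 A Matching Algorithm

In this section we prove Theorem 1.2. Fix an integer $1\le c\le k$. We give an algorithm with at most $1+5k/c$ rounds and $k^{O(k)}n^{O(c)}$ queries.

### 5.1 Canonical Sets and the Search Problem

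For $v\in V$ and $\tau>0$, let $M(v,\tau)$ be the minimal minimizer of $f_\tau$ on $[\{v\},V]$. Call a set *canonical* if it equals $M(p,\tau)$ for some $p\in R$ and $\tau>0$.

**Lemma 5.1.** *If $R\neq\emptyset$, then $R$ is canonical. Moreover, every canonical set $M=M(p,\tau)$ has the following properties.*

1. *$M\subseteq R$ and $F(M)\le k\tau$.*
2. *If $|M|\ge2$, the pair $(p,\tau)$ can be chosen so that $M(v,2\tau)\subsetneq M$ for all $v\in M$.*

*Proof.* The set $R$ minimizes $f$ on $[\{p\},V]$, so $M\subseteq R$ by Lemma 3.1. The inequality $f_\tau(M)\le f_\tau(R)$ gives $F(M)\le k\tau$. For small enough $\tau$ this forces $F(M)=0$, and hence $M=R$.

For part 2, let $v\in M$. Then $M$ minimizes $f_\tau$ on $[\{p,v\},V]$, so $M(v,2\tau)\subseteq M$ by Lemma 3.1. The values of $\tau$ for which $M=M(p,\tau)$ for some $p\in R$ are bounded, because large $\tau$ gives singletons. Choose one that exceeds half their supremum. Then $M(v,2\tau)\ne M$ for every $v\in M$. ∎

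We assemble each canonical set from smaller ones. A *search input* consists of an integer $d\in[k]$, sets $A,U\subseteq V$ with $|A|\le k$, and a *block* $B_v\ni v$ of size at most $k$ for each $v\in U$. For $X\subseteq U$, write
$$B(X)=A\cup\bigcup_{v\in X}B_v.$$

**Definition 5.2.** A search input *fits* a canonical set $M=M(p,\tau)$ if:

- $p\in A$, and $B(I^*)=M$ for some $I^*\subseteq U$ with $|I^*|=d$;
- $F(A)\le4k\tau$, and $F(B_v)\le2k\tau$ for all $v\in U$.

**Lemma 5.3 (Search).** *There is a deterministic procedure that, on every search input, uses at most $2d/c+2$ rounds and $k^{O(k)}n^{O(c)}$ queries. If the input fits $M$, then $M$ is one of its queries.*

The procedure is not given $\tau$ or $\min f$. We prove Lemma 5.3 in the next three subsections.

### 5.2 Small Closures

Let $X\subseteq U$, and let $\mathcal Y$ be a family of subsets of $U$ that includes $\emptyset$. Discard every $Y\in\mathcal Y$ with $|B(Y)|>k$. For each remaining $Y$, query the whole interval $[B(X),B(X\cup Y)]$. This takes one round and at most $2^k|\mathcal Y|$ queries.

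For $\lambda>0$, let $H_\lambda(X)$ be the union of the minimal minimizers of $f_\lambda$ on these intervals. By Lemma 3.1, these sets shrink as $\lambda$ grows. For large $\lambda$ they equal $B(X)$, which has size at most $k(|X|+1)$. Define the *closure* $H(X)$ to be the largest of the sets $H_\lambda(X)$ subject to
$$|H(X)|\le5k(|X|+1).\tag{4}$$

**Lemma 5.4.** *Suppose that the input fits $M$, and that $Y\subseteq I^*\subseteq X\cup Y$ for some $Y\in\mathcal Y$. Then $I^*\subseteq H(X)$.*

*Proof.* Since $B(Y)\subseteq M$, the set $Y$ is not discarded. We have $p\in B(X)$ and $M\subseteq B(X\cup Y)$. Lemma 3.1 therefore gives $I^*\subseteq M\subseteq H_\tau(X)$. It remains to show that $H_\tau(X)$ obeys the size bound in (4).

Let $Z$ be one of the minimizers forming $H_\tau(X)$, and let $W\supseteq B(X)$. Then $W\cap Z$ lies in the interval on which $Z$ is a minimizer. By submodularity, $f_\tau(W\cup Z)\le f_\tau(W)$. Adding the sets $Z$ one at a time gives $f_\tau(H_\tau(X))\le f_\tau(B(X))$. Hence
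$$\tau\big(|H_\tau(X)|-|B(X)|\big)\le F(B(X))\le4k\tau+2k\tau|X|.$$
It follows that $|H_\tau(X)|\le3k|X|+5k$. ∎

### 5.3 Shrinking or Merging

A *state* consists of a set $U'\subseteq U$ and, for each $v\in U'$, a *group* $\Gamma_v\subseteq U$ with $v\in\Gamma_v$ and $|\Gamma_v|\le d$. Write $\Gamma(T)=\bigcup_{v\in T}\Gamma_v$. When the input fits $M$, a *witness* for the state is a set $I\subseteq I^*\cap U'$ with $\Gamma(I)=I^*$.

At a given state, we take closures with respect to
$$\mathcal Y=\{\Gamma(J):J\subseteq U',\ |J|\le c\}.$$
For $v\in U'$ and $T\subseteq U'$, define
$$\psi_v(T)=\mathbf 1\big[v\notin H(\Gamma(T))\big].$$
If $I$ is a witness, then Lemma 5.4 with $Y=\Gamma(I\setminus T)$ shows that
$$\psi_v(T)=0\quad\text{whenever }v\in I\text{ and }|I\setminus T|\le c.\tag{5}$$

**The samples.** Put
$$\theta=\frac1{40k^2n^{c/d}},\qquad\alpha_j=(8k)^{-j},\qquad\chi_G(T)=\prod_{w\in G}\left(\frac{\mathbf 1[w\in T]}\theta-1\right).$$
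Note that $\theta^{-d}=(40k^2)^dn^c$. Let $\mu$ include each element of $U'$ independently with probability $\theta$. Under $\mu$, the functions $\chi_G$ are orthogonal and $\mathbb E_\mu\chi_G^2\le\theta^{-|G|}$.

Fix a multiset $\mathcal T$ of subsets of $U'$ whose uniform average satisfies
$$\big|\mathbb E_{\mathcal T}\chi_G\chi_{G'}-\mathbb E_\mu\chi_G\chi_{G'}\big|\le\alpha_d^2/2\quad\text{whenever }|G|,|G'|\le d.\tag{6}$$
These products are bounded in absolute value by $\theta^{-2d}$. By Hoeffding's inequality and a union bound, there is such a multiset of size
$$O(\theta^{-4d}\alpha_d^{-4}d\log n)=k^{O(k)}n^{O(c)}.$$
Finding it needs no oracle queries. In one round we compute $H(\Gamma(T))$ for all $T\in\mathcal T$, using $k^{O(k)}n^{O(c)}$ queries.

Call $v\in U'$ *heavy* if $\mathbb E_{\mathcal T}\psi_v<1/2$, and *light* otherwise. For $c<j\le d$, define the list
$$\mathcal G(v,j)=\big\{G\subseteq U':|G|=j,\ |\mathbb E_{\mathcal T}\psi_v\chi_G|\ge\alpha_j\big\}.$$

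**Lemma 5.5.** *At every state:*

1. *at most $|U'|/(2n^{c/d})+10k$ elements are heavy;*
2. *each list $\mathcal G(v,j)$ has at most $m_j:=2(64k^2/\theta)^j$ members;*
3. *if $I$ is a witness and $v\in I$ is light, then some list $\mathcal G(v,j)$ contains a subset of $I$.*

*Proof.* For part 1, apply (6) with $G=\{w\}$ and $G'=\emptyset$. This gives $\mathbb P_{\mathcal T}[w\in T]\le2\theta$. Every heavy element lies in more than half of the closures. By (4), their number is at most
$$2\,\mathbb E_{\mathcal T}|H(\Gamma(T))|\le10k(2k\theta|U'|+1)=\frac{|U'|}{2n^{c/d}}+10k.$$

For part 2, suppose the list has $m$ members. Let $\Phi=\sum_{G\in\mathcal G(v,j)}\pm\chi_G$, with each sign equal to that of $\mathbb E_{\mathcal T}\psi_v\chi_G$. By Cauchy–Schwarz and (6),
$$m^2\alpha_j^2\le(\mathbb E_{\mathcal T}\psi_v\Phi)^2\le\mathbb E_{\mathcal T}\Phi^2\le m\theta^{-j}+m^2\alpha_j^2/2.$$
Hence $m\le2\theta^{-j}\alpha_j^{-2}=m_j$.

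For part 3, consider the polynomial
$$P(y)=\mathbb E_{\mathcal T}\Big[\psi_v(T)\prod_{w\in I}\big(1+y\chi_{\{w\}}(T)\big)\Big]=\sum_ja_jy^j,\qquad a_j=\sum_{G\subseteq I,\ |G|=j}\mathbb E_{\mathcal T}\psi_v\chi_G.$$
Each $w\in I\setminus T$ contributes a factor $1-y$. By (5), $(1-y)^{c+1}$ divides $P$. So the derivatives of $P$ of orders $0,\dots,c$ vanish at $1$. Equivalently, $\sum_ja_jq(j)=0$ for every polynomial $q$ of degree at most $c$.

Take $q(j)=(j-1)(j-2)\cdots(j-c)/c!$. It vanishes at $1,\dots,c$. It also satisfies $|q(0)|=1$, and $0\le q(j)\le2^j$ for integers $j>c$. Since $v$ is light,
$$\frac12\le a_0\le\sum_{j>c}2^j|a_j|.$$
If no list contained a subset of $I$, we would have $|a_j|\le k^j\alpha_j=8^{-j}$ for all $j>c$. The right side would then be at most $\sum_{j\ge2}4^{-j}=1/12$, a contradiction. ∎

### 5.4 The Search Procedure

*Proof of Lemma 5.3.* We use color coding [AYZ95], so that a merge changes only one group of the witness. A random map $U\to[d]$ is injective on a given $d$-set with probability at least $d^{-d}$. Hence there is a family of $O(d^{d+1}\log n)$ colorings such that every $d$-set is colored injectively by one of them.

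For each coloring, in parallel, explore the following tree of states. The root has $U'=U$ and $\Gamma_v=\{v\}$. At an internal node, perform the round of Section 5.3 and create two kinds of children.

- **Shrink.** Create one child by restricting $U'$ to its heavy elements.
- **Merge.** Create a child for each color $i$, each size $c<j\le d$ and each index $\ell\le m_j$. In it, consider every $v\in U'$ of color $i$ whose list $\mathcal G(v,j)$ has an $\ell$th member $G$. Replace $\Gamma_v$ by $\Gamma_v\cup\Gamma(G)$, computed from the parent's groups, provided this union has size at most $d$.

Allow a merge only if the sum of $j-1$ over the merges on its path remains at most $d-1$. A node is a leaf once its path contains $\lceil d/c\rceil$ shrinks. At a leaf, query $B(\Gamma(J))$ for every $J\subseteq U'$. All nodes at the same depth are processed in the same round.

*Correctness.* Suppose the input fits $M$, and take a coloring that is injective on $I^*$. The root has witness $I^*$. Consider an internal node with witness $I$. If all elements of $I$ are heavy, then $I$ is a witness for the shrink child.

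Otherwise Lemma 5.5 gives $v\in I$ and $G\subseteq I$ with $G\in\mathcal G(v,j)$. Consider the merge specified by the color of $v$, the size $j$ and the index of $G$. The union $\Gamma_v\cup\Gamma(G)$ lies in $I^*$, so the replacement is made. The other elements of $I$ have different colors, so their groups are unchanged. Thus $(I\setminus G)\cup\{v\}$ is a witness of size at most $|I|-(j-1)$.

Witnesses are nonempty, so the merges chosen in this way are always allowed. Some leaf therefore has a witness $I$, and it queries $B(\Gamma(I))=M$.

*Rounds.* A path has at most $\lceil d/c\rceil$ shrinks and $(d-1)/c$ merges. With the round at the leaf, the total is at most $2d/c+2$.

*Queries.* Iterating part 1 of Lemma 5.5 shows that every leaf has $|U'|\le20k$. So a leaf makes at most $2^{20k}$ queries.

To count nodes, record $1$ for each shrink and $j$ for each merge. The merge sizes sum to at most $2d$, so the whole sequence sums to at most $3d$. There are at most $2^{3d}$ such sequences. For each one, the number of choices of colors and indices is at most
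$$(2d)^d(64k^2/\theta)^{2d}=k^{O(k)}n^{O(c)}.$$
Multiplying by the number of colorings and the cost of a node proves the lemma. ∎

### 5.5 Putting It All Together: Proof of Theorem 1.2

The algorithm keeps a table. For each $v\in V$ and $s\in[k]$, it stores a set of least value among the queried $s$-element sets containing $v$, if there are any. For $\lambda>0$, let $B_v(\lambda)$ be the entry for $v$ that minimizes $f_\lambda$, with ties broken towards smaller size.

We need two facts about the table. First, if $v\in R$ and $M(v,\lambda)$ has been queried, then it is a table entry and $B_v(\lambda)=M(v,\lambda)$. This holds because every other minimizer of $f_\lambda$ on $[\{v\},V]$ strictly contains it. Second, $|B_v(\lambda)|$ is nonincreasing in $\lambda$. For a fixed table, the tuple $(B_v(\lambda))_{v\in V}$ therefore takes at most $nk$ values.

> **Algorithm 1.** In round 1, query all sets of size at most $c$. In each of the next $\lfloor5k/c\rfloor$ rounds:
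>
> 1. Query every set obtained by adding at most $c$ elements to a table entry.
> 2. For each tuple $(B_v)=(B_v(\lambda))$, each $p,q,w\in V$ and each $d\in[k]$, put $A=B_p\cup B_q$ and $U=\{v:f(B_v)\le f(B_w)\}$. If $|A|\le k$, start a search on this input.
> 3. Perform one round of every unfinished search, including those just started.
>
> Return a queried set of least value.

Each round starts at most $n^4k^2$ searches, so the total number of queries is $k^{O(k)}n^{O(c)}$.

**Claim 5.6.** *Every canonical set $M$ is queried by round $1+5|M|/c$.*

*Proof.* We use induction on $s=|M|$. Round 1 covers $s\le c$. For $s>c$, choose an inclusion-minimal canonical set $M'\subseteq M$ with $|M'|>s-c$. Then $|M'|\ge2$. Write $M'=M(p,\tau)$ as in part 2 of Lemma 5.1.

The sets $M(v,2\tau)$ for $v\in M'$ are canonical proper subsets of $M'$. Let $M(q,2\tau)$ be a largest one, of size $s_0$. The choice of $M'$ gives $s_0\le s-c$. By induction, all these sets have been queried by round $t_0=1+\lfloor5s_0/c\rfloor$.

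Consider the search started in round $t_0+1$ with the following choices: $\lambda=2\tau$, these $p$ and $q$, an element $w\in M'$ maximizing $f(B_w)$, and $d=|M'|-s_0$. We have $B_v=M(v,2\tau)$ for all $v\in M'$, and hence $A\subseteq M'\subseteq U$. By Lemma 5.1, $F(B_v)\le F(B_w)\le2k\tau$ for all $v\in U$, and so $F(A)\le4k\tau$. Finally, $I^*=M'\setminus B_q$ has size $d$ and satisfies $B(I^*)=M'$. Thus the input fits $M'$.

By Lemma 5.3, $M'$ is queried by round $t_0+2d/c+2$ and becomes a table entry. Since $|M\setminus M'|<c$, step 1 queries $M$ at most one round later. As $d\le s-s_0$ and $s-s_0\ge c$, this round is at most
$$1+\frac{5s_0}c+\frac{2(s-s_0)}c+3\le1+\frac{5s}c.\qquad∎$$

The set $R$ is empty or canonical, so Algorithm 1 queries it and returns a minimizer.

Given $r\ge2$, choose $c=\lceil5k/(r-1)\rceil\le1+10k/r$. If $c\le k$, Algorithm 1 uses at most $r$ rounds. If $c>k$ or $r=1$, exhaustive search already meets the claimed bound. This proves the deterministic statement.

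**Running time.** Apart from constructing the colorings, the multisets $\mathcal T$ and the lists, every step takes time polynomial in the query bound. We draw the colorings at random, and draw a fresh $\mathcal T$ from $\mu$ at each node.

The state determines the functions $\psi_v$. So with $k^{O(k)}n^{O(c)}$ samples, with high probability at all nodes, (6) holds and each $\mathbb E_{\mathcal T}\psi_v\chi_G$ with $|G|\le d$ is within $\alpha_d/2$ of its mean. To compute the lists, it then suffices to find a small family containing every such $G$ with $|\mathbb E_\mu\psi_v\chi_G|\ge\alpha_d/2$.

We use the prefix search of Goldreich–Levin and Kushilevitz–Mansour [GL89, KM93]. Identify $U'$ with $[N]$. For $G\subseteq[t]$, put
$$w_t(G)=\mathbb E_\mu\Big[\big(\mathbb E_\mu[\psi_v\chi_G\mid T\setminus[t]]\big)^2\Big].$$
By Cauchy–Schwarz, each desired $G$ satisfies $w_t(G\cap[t])\ge\rho:=\alpha_d^2\theta^d/4$ for every $t$. By Bessel's inequality, $\sum_{G\subseteq[t],\,|G|\le d}w_t(G)\le\theta^{-d}$.

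Moreover, $w_t(G)$ is the expectation of $\psi_v(T)\psi_v(T')\chi_G(T)\chi_G(T')$, where $T,T'\sim\mu$ agree outside $[t]$ and are independent on $[t]$. With high probability, $k^{O(k)}n^{O(c)}$ pairs for each $t$ estimate all these quantities to within $\rho/3$. The pairs are drawn in advance, so their closures are computed in the same round as those of $\mathcal T$.

Start from the empty set. For $t=1,\dots,N$, consider each retained set with and without $t$. Keep those of size at most $d$ whose estimate is at least $2\rho/3$. At most $3\theta^{-d}/\rho$ sets survive each step, and every desired $G$ survives to the end. This gives the claimed running time and completes the proof of Theorem 1.2. ∎

*Proof of Corollary 1.3.* The assumptions give $r\le\ln n$ and $k^k\le n^{k/r}$. Combine Theorem 1.2 with part 1 of Theorem 1.1. If $k\le\ln n/\ln\ln n$, then $k\le\ln n/\ln k$, so every $r\le k$ is covered. ∎

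## 6 Lower Bound for Sparse Convex Minimization

In this section we prove Theorem 1.4.

### 6.1 The Hard Functions

Put
$$a=\lfloor n^{1-\delta}/8\rfloor,\qquad b=\lceil(n/a)k\ln n\rceil,\qquad W=6n,\qquad\eta=W^{-r-2}.$$
For large $n$ we have $8k\le b\le32n^\delta k\ln n$, so $rb\le n/2$ and $k\le n/16$. Choose a uniform partition of $V$ into $P_1,\dots,P_{r+1},R$, with $|P_1|=\dots=|P_r|=b$ and $|R|=k$.

Let $g(x)$ be the maximum of the following linear functions on $[0,1]^V$:

- the *wall pieces* $x(A)-\frac23x(V)$, for all $A$ with $|A|=a$ and $|A\cap R|\le k/2$;
- the *block pieces* $W^{-j}x(P_j)$, for $j\in[r+1]$.

The hard function is $h(x)=g(x)-\eta\,x(V)$. It is a maximum of linear functions with coefficients in $[-1,1]$, so it is convex and $1$-Lipschitz in $\ell_1$.

**Lemma 6.1.** *For all $x\in[0,1]^V$, we have $h(x)-h(\mathbf 1_R)\ge\eta\|x-\mathbf 1_R\|_1$.*

*Proof.* At $\mathbf 1_R$, the wall pieces are negative and the block pieces vanish. So $h(\mathbf 1_R)=-\eta k$. For any $x$,
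$$g(x)\ge\frac{W^{-r-1}}{r+1}\,x(V\setminus R)\ge2\eta\,x(V\setminus R).$$
Hence $h(x)+\eta k\ge\eta\big(x(V\setminus R)+k-x(R)\big)=\eta\|x-\mathbf 1_R\|_1$. ∎

Let $A(x)$ be the set of the $a$ largest coordinates of $x$, with ties broken in a fixed order. The oracle returns $h(x)$ and the subgradient given by a maximizing piece. It prefers the wall piece of $A(x)$, if that piece exists, and then the block pieces in increasing order of $j$.

**Lemma 6.2.** *Suppose that $|A(x)\cap R|\le k/2$ and that $A(x)$ meets $P_1\cup\dots\cup P_i$, where $i\in[r]$. Then the oracle's answer at $x$ is the one obtained using only the wall piece of $A(x)$ and the first $i$ block pieces.*

*Proof.* The wall piece of $A(x)$ exists and is a largest wall piece at $x$. If $x(A(x))\ge\frac56x(V)$, its value is at least $x(V)/6$.

Otherwise some coordinate outside $A(x)$ is at least $x(V)/(6n)$, and hence so is every coordinate inside $A(x)$. One of the first $i$ block pieces then has value at least $W^{-i-1}x(V)$.

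Every later block piece has value at most $W^{-i-1}x(V)$. In both cases it therefore affects neither the maximum nor the preferred maximizing piece. ∎

### 6.2 Putting It All Together: Proof of Theorem 1.4

Take a deterministic $r$-round algorithm with at most $Q$ queries. Simulate it, within its budget, by answering each query $x$ in round $i$ using only the pieces named in Lemma 6.2. The queries of round $i$ then depend only on $P_1,\dots,P_{i-1}$.

Condition on these blocks and fix such a query $x$. At least $n/2$ elements remain, and $R$ is a uniform $k$-subset of them. Therefore
$$\mathbb P\big[|A(x)\cap R|>k/2\big]\le2^k(2a/n)^{k/2}\le n^{-\delta k/2}.$$
If $A(x)$ misses $P_1,\dots,P_{i-1}$, then it also misses $P_i$ with probability at most $(1-a/n)^b\le n^{-k}$. By Lemma 6.2, the simulation equals the true execution except with probability at most $2Qn^{-\delta k/2}$.

By Lemma 6.1, a point with error at most $W^{-r-3}$ is within $\ell_1$ distance $1/W<1/2$ of $\mathbf 1_R$. Rounding it recovers $R$. The simulated output depends only on $P_1,\dots,P_r$, so it rounds to $\mathbf 1_R$ with probability at most $\binom{n-rb}{k}^{-1}\le1/3$. Success probability $2/3$ therefore requires $Q\ge n^{\delta k/2}/6$. ∎

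## References

[ALS20] B. Axelrod, Y. P. Liu, A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. SODA 2020. arXiv:1909.00171.

[AYZ95] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.

[BJL+19] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS 2019.

[BS20] E. Balkanski, Y. Singer. A lower bound for parallel submodular minimization. STOC 2020.

[C95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[CCK21] D. Chakrabarty, Y. Chen, S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. arXiv:2111.07474.

[CGJS22] D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Improved lower bounds for submodular function minimization. FOCS 2022. arXiv:2207.04342.

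[CGJS23] D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Parallel submodular function minimization. NeurIPS 2023. arXiv:2309.04643.

[CLSW17] D. Chakrabarty, Y. T. Lee, A. Sidford, S. C. Wong. Subquadratic submodular function minimization. STOC 2017. arXiv:1610.09800.

[EN26] A. Ene, H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403.

[GJS23] A. Graur, H. Jiang, A. Sidford. Sparse submodular function minimization. FOCS 2023. arXiv:2309.16632.

[GL89] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC 1989.

[GLS81] M. Grötschel, L. Lovász, A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1981.

[H63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[J22] H. Jiang. Minimizing convex functions with rational minimizers. *J. ACM*, 2022.

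[KK25] Y. Kenneth-Mordoch, R. Krauthgamer. Cut-query algorithms with few rounds. arXiv:2506.20412.

[KM93] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.

[N94] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

[SF11] Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011. arXiv:0805.1071.

[T78] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
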